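\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\EQ{\mathbb{E}_{\mathbb{Q}}}
\def\Fc{\mathcal{F}}
\def\Xc{\mathcal{X}}
\def\Uc{\mathcal{U}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}

\title{Utility maximization at a random horizon: when does one portfolio, with bounded extra capital, serve all utilities?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
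We consider a Black--Scholes market with deterministic coefficients and zero interest rate, in which wealth is evaluated at an independent random time. We ask whether a single portfolio, started with $C$ times the initial capital, can do as well as the optimal portfolio of every nonnegative, nondecreasing, concave utility. We determine all horizon laws for which some finite $C$ suffices. They are described by a reverse H\"older inequality on time windows of length of order $\sqrt t$, which excludes bounded horizons. For these laws, cash and one constant multiple of the Kelly strategy dominate every strategy in the first stochastic order. With a constant Sharpe ratio $\theta$, a Weibull horizon qualifies exactly when its shape is at most $1/2$ or equal to $1$. For constant $\theta$ and an exponential horizon $\tau$, the least $C$ is always below $2e$. If $a=1+2/(\theta^2\E\tau)$ is at most $2$, it equals $1+a\,\Gamma(a)^{-1/(a-1)}$.
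\end{abstract}

\tableofcontents

\section{Introduction}

An investor who is evaluated at a random time $\tau$, independent of the market, maximizes
\[
\E\,U(X_\tau)\ =\ \E\int_0^\infty U(X_t)\,\P(\tau\in dt).
\]
This is a problem with current utility on the wealth. Its duality theory is due to Bouchard and Pham \cite{BP}; see also \cite{BEJM,Mon} and, for non-concave utilities, \cite{DNS}. Federico, Gassiat and Gozzi \cite{FGG} proved, for smooth concave utilities, that the value function is smooth and that an optimal feedback exists. They work on a finite time interval and indicate the extension to an infinite one. They also explain why the problem is harder than Merton's: the dual Hamilton--Jacobi--Bellman (HJB) equation is semilinear, so each utility requires the solution of a new nonlinear equation.

We ask how much is gained by solving these equations one at a time. Suppose that the portfolio must be chosen without knowing $U$, but that the capital may be multiplied by $C$. Can one portfolio then reach the optimal value for every $U$? Let $C^*$ be the infimum of the factors for which this is possible. We show that $C^*=\infty$ for every bounded horizon, and that enough uncertainty about the horizon makes $C^*$ finite. Theorem \ref{th:main} gives a necessary and sufficient condition, with no regularity assumption on the law of $\tau$. Theorem \ref{th:exp} treats an exponential horizon and a constant Sharpe ratio $\theta$. It gives $C^*<2e$ for all values of the parameters, and the exact value of $C^*$ when $\theta^2\E\tau\ge2$.
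\medskip

The closest earlier results concern reaching a goal. The Kelly portfolio minimizes the expected time to reach a given level, asymptotically in discrete time (Breiman \cite{Bre}) and exactly in continuous markets with a suitable clock (Kardaras and Platen \cite{KP}). For an exponential horizon, Browne \cite[Sec.~4.2]{Bro} and Bayraktar and Young \cite[Th.~3.1]{BY} show that a constant proportion strategy maximizes the probability of reaching a goal, and \cite[Rem.~3.3]{BY} stresses that the proportion does not depend on the goal. This is the fund we use. In the exponential case, finiteness of $C^*$ follows quickly from their formula, with a bound that blows up as $\theta^2\E\tau\to0$. Related goal problems arise in sequential testing \cite{CWAR}. Guasoni, Muhle-Karbe and Xing \cite{GMX} prove that isoelastic portfolios are nearly optimal at long deterministic horizons, for utilities that are nearly isoelastic at high wealth.

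Serving all concave objectives at once, up to a factor, is an idea from resource allocation \cite{GM}. It differs from Cover's universality \cite{Cov}, where the unknown is the market. We are not aware of earlier work on $C^*$ at a random horizon, or on the horizon laws that make it finite.
\medskip

The argument has five steps.

\emph{Step 1}: It is enough to consider the capped utilities $x\wedge b$. Their values are given by the tail of an Asian functional $A$ of the Kelly portfolio (Lemma \ref{lem:cap}).

\emph{Step 2}: To serve the cap $b$, a portfolio must place a fixed amount of capital on Brownian paths whose drift is the local tail index of $A$ (Lemma \ref{lem:loc}).

\emph{Step 3}: Finite capital covers only boundedly many distinguishable drifts. This forces the tail index to converge, at a square root rate (Proposition \ref{prop:tail}). This is the main step.

\emph{Step 4}: Averaging over the caps gives a reverse H\"older inequality for the horizon law (Proposition \ref{prop:RH}).

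\emph{Step 5}: That inequality implies that cash and one fund dominate all strategies (Proposition \ref{prop:suff}).
\medskip

Section \ref{sec:model} contains the model and the two theorems. Section \ref{sec:cap} covers Step 1, Section \ref{sec:nec} Steps 2--4, and Section \ref{sec:suff} Step 5. Section \ref{sec:exp} is about the exponential horizon. Section \ref{sec:app} applies the results to the usual lifetime distributions and to the value function.

\section{Model and main results}\label{sec:model}

There is a riskless asset with constant price and a risky asset with dynamics
\[
dS_t\ =\ S_t\,\sigma(t)\big(\theta(t)\,dt+dW_t\big),
\]
where $W$ is a Brownian motion under $\P$, with filtration $(\Fc_t)$.

\begin{Assumption}\label{ass}
The functions $\sigma,\theta$ are deterministic, continuous and strictly positive, and $\int_0^\infty\theta^2dt=\infty$. The horizon $\tau$ has values in $(0,\infty)$ and is independent of $W$.
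\end{Assumption}

This assumption holds throughout. Let $\Xc(x)$ be the set of nonnegative wealth processes $X=x+\int\pi\,dS/S$, with $\pi$ predictable for $(\Fc_t)$ and with locally square integrable paths. Let $\Uc$ be the set of continuous, nondecreasing, concave functions $U:[0,\infty)\to[0,\infty)$. The value function is
\[
V_U(x)\ :=\ \sup_{X\in\Xc(x)}\E\,U(X_\tau)\ \in\ [0,\infty].
\]

\begin{Definition}
A process $X\in\Xc(C)$ is \emph{preference-free} if $\E\,U(xX_\tau)\ge V_U(x)$ for all $U\in\Uc$ and $x>0$. We write $C^*$ for the infimum of the numbers $C$ for which such a process exists, with $\inf\emptyset=\infty$.
\end{Definition}

The deterministic time change $t\mapsto\int_0^t\theta^2$ maps wealth processes onto those of a market with $\theta\equiv1$. \emph{We work in this clock from now on.} Thus $\theta\equiv1$, and the law $\mu$ of the horizon is the law of $\int_0^\tau\theta^2dt$ in the original model.

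Put $B_t=W_t+t$, and let $\Q$ make $B$ a Brownian motion.\footnote{We use the canonical space, and augment the filtration only by the null sets of the $\Fc_t$, $t<\infty$. All the measures below then exist and are equivalent on each $\Fc_t$.} The wealth processes are the nonnegative continuous $\Q$-local martingales. For $a\ge1$ set
\[
\lambda=\frac{a-1}2,\qquad p=1-\frac1a,\qquad M_t=e^{aB_t-a^2t/2},\qquad L_t=e^{B_t-t/2}.
\]
The process $L$ is the Kelly portfolio and the density of $\P$ with respect to $\Q$. The fund $M$ invests $a$ times the Kelly proportion. Let $\P^a$ have density $M_t$ with respect to $\Q$ on $\Fc_t$. Then
\begin{equation}\label{dens}
L_t=e^{\lambda t}M_t^{1/a},\qquad \frac{d\P}{d\P^a}\Big|_{\Fc_t}=e^{\lambda t}M_t^{-p}.
\end{equation}
H\"older's inequality under $\Q$ shows that every wealth process satisfies
\begin{equation}\label{hol}
\E[X_s^z\mid\Fc_t]\ \le\ X_t^z\exp\Big(\frac{z(s-t)}{2(1-z)}\Big),\qquad t\le s,\quad 0<z<1.
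\end{equation}

To state the criterion, define for integers $n\ge0$
\[
\mu_n=\mu([n,n+1)),\qquad w_n=e^{\lambda n}\mu_n,\qquad
\Theta_a(\rho)=\begin{cases}\rho^a,&a>1,\\ \rho\log(e+\rho),&a=1.\end{cases}
\]

\begin{Definition}
The law $\mu$ satisfies $(H_a)$ if there is $R\ge1$ such that $\bar w(r):=r^{-1}\sum_{|\sqrt n-r|\le R}w_n$ is positive for all large $r$, and
\[
\limsup_{r\to\infty}\ \frac1r\sum_{|\sqrt n-r|\le 2R}\Theta_a\Big(\frac{w_n}{\bar w(r)}\Big)\ <\ \infty.
\]
\end{Definition}

The sums run over windows of length of order $r$ around the date $r^2$. For $a>1$, the condition bounds the $L^a$ mean of $w$ on a window by a multiple of its ordinary mean on a smaller window.

\begin{Theorem}\label{th:main}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $C^*<\infty$.
\item[(ii)] The law $\mu$ satisfies $(H_a)$ for some $a\ge1$.
\item[(iii)] There are $a\ge1$ and $K<\infty$ such that
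\[
\P\Big(\max_{t\le\tau}X_t\ge b\Big)\ \le\ \P(K+KM_\tau\ge b)\qquad\text{for all } b>0,\ X\in\Xc(1).
\]
\end{itemize}
If $(H_a)$ holds, then (iii) holds with the same $a$.
\end{Theorem}

\begin{Theorem}\label{th:exp}
Let $\mu$ be exponential with rate $\lambda>0$, and put
\[
a=1+2\lambda,\qquad c=a\,\Gamma(a)^{-1/(a-1)}.
\]
\begin{enumerate}
\item The process $c+cM$ is preference-free, and $1+c\le C^*\le2c<2e$.
\item If $a\le2$, then $C^*=1+c$, and $1+cM$ is the only preference-free process with this capital.
\end{enumerate}
\end{Theorem}

\begin{Remark}
\textbf{(i)} For a constant Sharpe ratio and an exponential horizon in calendar time, $a=1+2/(\theta^2\E\tau)$. As $a$ goes from $1$ to $2$, $C^*$ increases from $1+e^{\gamma}\approx2.78$ to $3$, where $\gamma$ is Euler's constant. For $\theta=0.4$ and $\E\tau=25$ years, $C^*=1+6/\pi$.

\textbf{(ii)} Statement (iii) of Theorem \ref{th:main} gives first order stochastic dominance, so it implies (i). The converse says that if one portfolio can serve all concave utilities, then a larger finite capital serves every preference that respects this order. This includes non-concave and rank-dependent utilities.

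\textbf{(iii)} A common bounded deterministic discount factor, if strictly positive, can be absorbed in $\mu$. With a deterministic interest rate, the results apply to utilities of discounted wealth.

\textbf{(iv)} We do not determine the exact value of $C^*$ for $a>2$. The portfolio $1+cM$ fails for $a\ge7$; see Remark \ref{rem:seven}.
\end{Remark}

Below, $K$ and $\delta$ are positive constants that may change from line to line. They may depend on $\mu$, $a$ and $C$.

\section{Capped utilities and an Asian functional}\label{sec:cap}

Define
\[
v(b)=\sup_{X\in\Xc(1)}\E[X_\tau\wedge b],\qquad A_t=\int_{[t,\infty)}L_s\,\mu(ds),\qquad A=A_0,
\]
and
\[
\Lambda(\eta)=-\log\Q(A>e^\eta).
\]
Given the process $B_s-(s\wedge1)B_1$, the variable $A$ is a strictly increasing function of the independent Gaussian variable $B_1$. Hence $A$ has no atoms. Choose $0<s_1<s_2$ with $\mu([s_1,s_2])>0$. Then $A$ is at least $L_{s_1}$ times an independent positive variable. This and $\EQ A=1$ show that $\Lambda$ is continuous and nondecreasing, with
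\begin{equation}\label{crude}
\eta\ \le\ \Lambda(\eta)\ \le\ K\eta^2,\qquad\eta\ge1.
\end{equation}

\begin{Lemma}\label{lem:cap}
\begin{enumerate}
\item A wealth process $X$ is preference-free if and only if $\E[X_\tau\wedge b]\ge v(b)$ for all $b>0$.
\item For a wealth process $X$, $b>0$ and $t\ge0$, there is a random variable $\xi\in[0,b]$ such that $\EQ[\xi\mid\Fc_t]\le X_t$ and $\E[X_\tau\wedge b;\,\tau\ge t]\le\EQ[A_t\xi]$.
\item We have $v(b)=b$ for $b\le1$. If $b>1$ and $\Q(A>y)=1/b$, then
\begin{equation}\label{vb}
v(b)\ =\ b\,\EQ[A;\,A>y]\ =\ y+b\,\EQ(A-y)^+.
\end{equation}
\end{enumerate}
\end{Lemma}

\pf 1. The class $\Uc$ is invariant under scaling of wealth, so we may take $x=1$. Each $U\in\Uc$ is the sum of a constant, a nonnegative multiple of $x=\lim_{b\to\infty}x\wedge b$, and a positive mixture of the functions $x\wedge b$. The claim follows by Tonelli's theorem and monotone convergence.

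2. Let $\zeta=\inf\{s\ge t:X_s\ge b\}$. The process $X_{s\wedge\zeta}\wedge b$, $s\ge t$, is a bounded $\Q$-martingale and dominates $X_s\wedge b$. If $\xi$ is its limit, then $\E[X_s\wedge b]\le\EQ[L_s\xi]$ for $s\ge t$. Integrate with respect to $\mu$.

3. The first claim is clear. For $X\in\Xc(1)$, item 2 with $t=0$ and the inequality $A\xi\le y\xi+b(A-y)^+$ give the upper bound in \eqref{vb}. It is attained by $X_s=b\,\Q(A>y\mid\Fc_s)$. \fin

Formula \eqref{vb} reflects the fact that, for a capped utility, the dual HJB equation of \cite{FGG} reduces to the equation of Rogers and Shi \cite{RS} for an Asian call.

We also need a more flexible form of $(H_a)$. Call a function $g:[0,\infty)\to(0,\infty)$ \emph{tame} if $|\log g(r)-\log g(r')|\le K(1+|r-r'|)$ for all $r,r'$.

\begin{Lemma}\label{lem:tame}
Condition $(H_a)$ holds if and only if there are a tame $g$ and $R\ge1$ such that $\rho_n=w_n/g(\sqrt n)$ satisfies
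\begin{align}
\sum_{|\sqrt n-r|\le1}\Theta_a(\rho_n)\ &\le\ K(1+r)&&\text{for all }r\ge0,\label{U}\\
\sum_{|\sqrt n-r|\le R}\rho_n\ &\ge\ \delta r&&\text{for all large }r.\label{Lo}
\end{align}
\end{Lemma}

\pf We have $\rho\le1+\Theta_a(\rho)$, and $\Theta_a(z\rho)\le z^{a+1}\Theta_a(\rho)$ for $z\ge1$. Each window contains $O(1+r)$ integers. So $(H_a)$ gives $\bar w(r')\le K\bar w(r)$ for large $r$ and $|r-r'|\le1$. Hence $g=\bar w$, modified on a bounded interval, is tame, and \eqref{U}--\eqref{Lo} follow. Conversely, \eqref{U}--\eqref{Lo} give $\delta g(r)\le\bar w(r)\le Kg(r)$ for large $r$, and then \eqref{U} gives $(H_a)$. \fin

\section{From a preference-free portfolio to the horizon law}\label{sec:nec}

Here we prove that (i) implies (ii) in Theorem \ref{th:main}. Fix a preference-free $X\in\Xc(C)$, with $C\ge1$, and put $k=\log(4C)$.

\subsection{Where the capital must go}

\begin{Lemma}\label{lem:loc}
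Let $\eta\ge2k$ and $t>0$ satisfy $8t\Lambda(\eta)\le\eta^2$. Put $b=e^{\Lambda(\eta)}$ and $G=\{A_t>e^{\eta-k}\}$.
\begin{enumerate}
\item For every $E\in\Fc_t$,
\begin{equation}\label{capital}
\EQ[X_t;E]\ \ge\ \tfrac12-b\,\Q(G\setminus E).
\end{equation}
In particular, $b\,\Q(G)\ge1/2$.
\item Suppose that $h\ge2k$ and $\alpha\ge0$ satisfy, for both signs,
\begin{equation}\label{supp}
\Lambda(\eta\pm h)\ \ge\ \Lambda(\eta)\pm\alpha h-1.
\end{equation}
Then, for every $\Delta\ge0$,
\begin{equation}\label{chern}
b\,\Q\big(G,\ |B_t-\alpha t|\ge\Delta t\big)\ \le\ 2\exp\Big(1+\alpha k+\frac{2h^2}t-\frac{\Delta h}2\Big).
\end{equation}
\end{enumerate}
\end{Lemma}

\pf 1. Let $y=e^\eta$ and $q=\sqrt{2\Lambda(\eta)/t}$. By \eqref{crude}, $q\ge4$. For $s<t$, H\"older's inequality with exponent $q$ gives
\[
\EQ[L_s(X_s\wedge b)]\ \le\ Ce^{qt/2}b^{1/q}\ =\ Ce^{\sqrt{2t\Lambda(\eta)}}\ \le\ Ce^{\eta/2}\ \le\ y/4.
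\]
With $\xi$ as in Lemma \ref{lem:cap}(2), it follows that
\[
y+b\,\EQ(A-y)^+\ =\ v(b)\ \le\ y/4+\EQ[A_t\xi].
\]
Now $A_t\xi\le\frac y{4C}\,\xi+y\,\xi\one_G+b(A-y)^+$ and $\EQ\xi\le C$. Hence $\EQ[\xi;G]\ge1/2$. Since $\xi\le b$ and $\EQ[X_t;E]\ge\EQ[\xi;E]$, we obtain \eqref{capital}.

2. Adding a drift $\kappa\in\R$ to $B$ on $[0,t]$ multiplies $A_t$ by $e^{\kappa t}$. By Girsanov's theorem and $A_t\le A$,
\[
\EQ\big[e^{\kappa B_t-\kappa^2t/2};G\big]\ =\ \Q(A_t>e^{\eta-k-\kappa t})\ \le\ e^{-\Lambda(\eta-k-\kappa t)}.
\]
Use Markov's inequality and \eqref{supp}, first with $\kappa t=h-k$ and then with $\kappa t=-(h+k)$. This gives
\[
b\,\Q\big(G,\ \pm(B_t-\alpha t)\ge\Delta t\big)\ \le\ \exp\Big(1+\alpha k+\frac{(h\mp k)^2}{2t}-\Delta(h\mp k)\Big),
\]
and \eqref{chern} follows because $h\ge2k$. \fin

\subsection{The tail of the Asian functional}

\begin{Proposition}\label{prop:tail}
There is $a\ge1$ such that
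\begin{equation}\label{F}
|\Lambda(\eta')-\Lambda(\eta)-a(\eta'-\eta)|\ \le\ K\big(1+|\sqrt{\eta'}-\sqrt\eta\,|\big),\qquad\eta,\eta'\ge0.
\end{equation}
\end{Proposition}

\pf Consider the slopes $d_h(\eta)=(\Lambda(\eta+h)-\Lambda(\eta))/h$. Condition \eqref{supp} reads
\[
d_h(\eta-h)-1/h\ \le\ \alpha\ \le\ d_h(\eta)+1/h.
\]

\emph{The slopes are bounded.} By \eqref{crude} we can fix $t>0$ with $8t\Lambda(\eta)\le\eta^2$ for all $\eta\ge1$. Take $h=8k$ and suppose that $(d_h(jh))_{j\ge0}$ is unbounded. At its record indices, \eqref{supp} holds with $\eta=jh$ and $\alpha=d_h(jh)$, and these $\alpha$ tend to infinity. For $\Delta=\alpha/2$ the right side of \eqref{chern} is $Ke^{-\alpha k}$. So \eqref{capital} gives $\EQ[X_t;B_t>\alpha t/2]\ge1/4$ for arbitrarily large $\alpha$. This contradicts $\EQ X_t\le C$. Since $\Lambda$ is monotone, there is therefore $K_0\ge1$ such that
\begin{equation}\label{bdd}
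0\le d_h(\eta)\le K_0\quad(h\ge1,\ \eta\ge0),\qquad\Lambda(\eta)\le K_0\eta\quad(\eta\ge1).
\end{equation}

\emph{Few drifts can be distinguished.} Call $(h,\alpha)$ a \emph{supporting pair} if $h\ge2k$, $\alpha\ge0$, and \eqref{supp} holds at some $\eta\ge8K_0h^2$. Then $\alpha\le K_0+1$, and Lemma \ref{lem:loc} applies with $t=h^2$. It gives
\[
b\,\Q\big(G,\ |B_t-\alpha t|\ge z\sqrt t\,\big)\ \le\ Ke^{-z/2},\qquad z\ge0.
\]
In particular $b\,\Q(G)\le K$. For $s\le t$, the Gaussian variable $B_s-(s/t)B_t$ is independent of $G$ and has variance at most $s$. Put $J=\lfloor4C\rfloor+1$. It follows that there is $R_0$, the same for all supporting pairs, such that
\begin{equation}\label{tube}
b\,\Q\big(G,\ |B_s-\alpha s|\ge R_0\sqrt s\,\big)\ \le\ \frac1{4J},\qquad0<s\le h^2.
\end{equation}

We claim that there are no $J$ supporting pairs $(h_i,\alpha_i)$ with
\begin{equation}\label{sep}
h_1\le\dots\le h_J,\qquad|\alpha_i-\alpha_j|\ge2R_0/h_i\quad\text{for }i<j.
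\end{equation}
Suppose there were, and let $t_i=h_i^2$. The events
\[
E_j=\big\{|B_{t_i}-\alpha_jt_i|<R_0h_i\ \text{ for all }i\le j\big\}\in\Fc_{t_j}
\]
are disjoint by \eqref{sep}. By \eqref{capital} and \eqref{tube}, $\EQ[X_{t_j};E_j]\ge1/4$. The time $\zeta$ equal to $t_j$ on $E_j$, and to $t_J$ elsewhere, is a stopping time. Thus $C\ge\EQ X_\zeta\ge J/4>C$, which is absurd.

\emph{The slopes are almost nonincreasing.} Let $h\ge2k$ and $\eta\ge8K_0h^2$. Suppose that $d_h(\eta)\ge d_h(\eta-h)$. Then both numbers satisfy \eqref{supp} at $\eta$, so \eqref{tube} holds for both with the same $G$. Since $b\,\Q(G)\ge1/2$, some point of $G$ avoids both exceptional events for $s=h^2$. Hence $d_h(\eta)-d_h(\eta-h)<2R_0/h$.

So along the grid $\eta,\eta+h,\dots$, each increase of the slope is smaller than $2R_0/h$ and gives a supporting pair. With $K_1=4JR_0$, this implies
\begin{equation}\label{mono}
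d_h(\eta+jh)\ \le\ d_h(\eta)+K_1/h,\qquad j=0,1,\dots
\end{equation}
Indeed, otherwise the first slopes to exceed the levels $d_h(\eta)+4iR_0/h$, $0\le i<J$, would satisfy \eqref{sep}.

By \eqref{mono}, the upper and lower limits of the slopes along a grid differ by at most $K_1/h$. The same is then true of $\Lambda(\eta)/\eta$. As $h$ is arbitrarily large, $a=\lim_{\eta\to\infty}\Lambda(\eta)/\eta$ exists, and $a\ge1$ by \eqref{crude}. Averaging \eqref{mono} over $j$ gives
\begin{equation}\label{lower}
d_h(\eta)\ \ge\ a-K_1/h,\qquad h\ge2k,\quad\eta\ge8K_0h^2.
\end{equation}
We can also use \eqref{mono} to compare $d_h(\eta)$ with the average slope at the points $\eta-jh\in[\eta/2,\eta)$. This gives
\begin{equation}\label{weak}
d_h(\eta)\ \le\ a+o(1)\quad\text{as }h\to\infty,\text{ uniformly in }\eta\ge16K_0h^2.
\end{equation}

\emph{The rate from above.} Suppose that there are $h_n\to\infty$ and $\eta_n\ge32K_0h_n^2$ with $h_n(d_{h_n}(\eta_n)-a)\to\infty$. The grid $\eta_n-jh_n$ has more than $K_0h_n$ steps in $[\eta_n/2,\eta_n]$. By \eqref{bdd}, the slope falls by at most $1/h_n$ at one of these steps. So there is a grid point $\eta_n'\in[\eta_n/2,\eta_n]$ for which $\alpha_n=d_{h_n}(\eta'_n)$ gives a supporting pair $(h_n,\alpha_n)$.

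By \eqref{mono}, $h_n(\alpha_n-a)\to\infty$, and then $\alpha_n\to a$ by \eqref{weak}. Along a subsequence, $h_n$ increases, $h_n(\alpha_n-a)\ge4R_0$, and $\alpha_{n+1}-a\le(\alpha_n-a)/2$. Its first $J$ terms satisfy \eqref{sep}, a contradiction.

Together with \eqref{lower}, this proves $|\Lambda(\eta+h)-\Lambda(\eta)-ah|\le K$ for large $h$ and $\eta\ge32K_0h^2$. For bounded $h$ the same estimate follows from \eqref{bdd}. We obtain \eqref{F} by adding these estimates over steps of length $\sqrt{\eta/(32K_0)}$. For $\eta\ge1$, each such step raises $\sqrt\eta$ by at least a fixed amount. \fin

\subsection{The reverse H\"older inequality}

\begin{Proposition}\label{prop:RH}
Condition $(H_a)$ holds for the number $a$ of Proposition \ref{prop:tail}.
\end{Proposition}

\pf We link the variables $b$, $\ell$ and $r$ by
\begin{equation}\label{blr}
\log b\ =\ \ell\ =\ a^2r^2/2.
\end{equation}
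For $\ell\ge1$, let $\eta$ be the least solution of $\Lambda(\eta)=\ell$, and put $y=e^\eta$ and $g(r)=y\,b^{-1/a}$. Extend $g$ by a constant for smaller $r$. By \eqref{F}, $\sqrt\eta=r\sqrt{a/2}+O(1)$ for large $r$. Since $a\log g(r)=a\eta-\Lambda(\eta)$, \eqref{F} also shows that $g$ is tame. We prove \eqref{U}--\eqref{Lo} for $\rho_n=w_n/g(\sqrt n)$.

\emph{A rough bound.} Let $n\ge1$ and $w_n\ge2$. If $B_n\ge an$ and $L_s>L_n/2$ on $[n,n+1]$, then $A>e^{\eta_n}$, where $\eta_n=an/2+\log(w_n/2)\in[0,an]$. This event has $\Q$-probability at least $\delta n^{-1/2}e^{-a^2n/2}$. By \eqref{F},
\[
a\eta_n-K\sqrt n\ \le\ \Lambda(\eta_n)\ \le\ a^2n/2+K\sqrt n.
\]
Hence $\log w_n\le K\sqrt n$. We can thus fix $N\ge1$ with $\sum_n(1+\rho_n)e^{-N\sqrt n}<\infty$.

\emph{An inequality for each cap.} Put
\[
u_n=\log M_n-\ell,\qquad\varrho_n=\frac{w_n}{g(r)},\qquad q=1-\frac1{2a},\qquad D_n=\Big(\frac{X_n}{M_n}\Big)^q.
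\]
Note that $\E^aD_n^{1/q}\le C$. Split $A$ into its integrals over the intervals $[n,n+1)$. The function $(\cdot-y)^+$ is superadditive on $[0,\infty)$ and convex, so conditional Jensen gives $\EQ(A-y)^+\ge\sum_n\EQ(\mu_nL_n-y)^+$. By \eqref{vb} and \eqref{dens},
\[
\frac{v(b)}y\ \ge\ 1+\sum_n\E^a\big[e^{-pu_n}(\varrho_n-e^{-u_n/a})^+\big].
\]
For $s\in[n,n+1)$, \eqref{hol} gives $\E[(X_s/b)\wedge1\mid\Fc_n]\le1\wedge K(X_n/b)^q$. Therefore
\[
\frac{\E[X_\tau\wedge b]}y\ \le\ \sum_n\varrho_n\E^a\big[e^{-pu_n};u_n\ge0\big]+K\sum_n\varrho_n\E^a\big[D_ne^{u_n/(2a)};u_n<0\big].
\]
The first sum on the right is at most $b/y$, hence finite. We compare the two displays and subtract the terms with $u_n\ge0$, using $\varrho-(\varrho-z)^+\le\sqrt{\varrho z}$. The result is
\begin{multline}\label{star}
1+\sum_n\E^a\big[e^{-pu_n}(\varrho_n-e^{-u_n/a})^+;u_n<0\big]\\
\le\ K\sum_n\E^a\big[(\sqrt{\varrho_n}+\varrho_nD_n)\,e^{-|u_n|/(2a)}\big].
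\end{multline}

\emph{Averaging over the caps.} Let $r_0\ge2$ and $\omega_n=e^{-N|\sqrt n-r_0|}$, so that $\sum_n\omega_n\le Kr_0$. Multiply \eqref{star} by $e^{-N|r-r_0|}$ and integrate in $d\ell$ over $[1,\infty)$. The term $1$ contributes at least $\delta r_0$.

The variable $Z_n=(\log M_n-a^2n/2)/(a\sqrt n)$ is standard normal under $\P^a$, and
\begin{equation}\label{rn}
|r-\sqrt n|\ \le\ |r^2-n|/\sqrt n\ \le\ 2|Z_n|+2|u_n|/\sqrt n.
\end{equation}
Replacing $\varrho_n$ by $\rho_n$ and $e^{-N|r-r_0|}$ by $\omega_n$ on the right of \eqref{star} costs a factor at most $\exp(K(1+|Z_n|+|u_n|/\sqrt n))$. For large $n$, the last term in this exponent is absorbed by $e^{-|u_n|/(4a)}$. Also $\E^a[D_ne^{K|Z_n|}]$ is bounded, by H\"older's inequality. So, for large $n$, the $n$-th term on the right contributes at most $K\omega_n(\sqrt{\rho_n}+\rho_n)$. Any fixed term contributes an amount bounded independently of $r_0$, because $\varrho_n\le w_ne^{K(1+r)}$ and $e^{-|u_n|/(2a)}\le M_n^{1/(2a)}e^{-\ell/(2a)}$.

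Choose $\eps>0$ such that $\varrho_n\ge2\eps\rho_n$ whenever $|r-\sqrt n|\le4$, and set
\[
z_n=\sqrt n\wedge a\log^+(\eps\rho_n),\qquad I_n=\rho_n\int_0^{z_n}e^{pz}\,dz.
\]
On the left of \eqref{star}, keep only the region $|Z_n|\le1$, $-z_n\le u_n<0$. For large $n$ it lies in $\{\ell\ge1\}$. By \eqref{rn}, we have $\varrho_n-e^{-u_n/a}\ge\eps\rho_n$ there. So the $n$-th term contributes at least $\delta\omega_nI_n$. For every large $n_0$ we obtain
\begin{equation}\label{avg}
\delta r_0+\delta\sum_{n\ge n_0}\omega_nI_n\ \le\ K_{n_0}+K\sum_{n\ge n_0}\omega_n(\sqrt{\rho_n}+\rho_n),
\end{equation}
where $\delta$ and $K$ depend on neither $n_0$ nor $r_0$. The right side is finite by the choice of $N$.

\emph{Conclusion.} We have $I_n\ge z_n\rho_n$, and $z_n$ is large when both $n$ and $\rho_n$ are large. We can thus fix $n_0$ and $K'$ so that $K(\sqrt{\rho_n}+\rho_n)\le\delta I_n/2+K'$ for $n\ge n_0$. Then \eqref{avg} gives
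\[
\sum_{n\ge n_0}\omega_nI_n\ \le\ Kr_0.
\]
Taking $r_0=\sqrt n$ yields $I_n\le K\sqrt n$. This excludes $z_n=\sqrt n$ for large $n$, since that would imply $I_n\ge\eps^{-1}\sqrt n\,e^{\sqrt n/a}$. Hence $z_n=a\log^+(\eps\rho_n)$ for large $n$. Computing the integral gives $\Theta_a(\rho_n)\le K(1+I_n)$, both for $a=1$ and for $a>1$. This proves \eqref{U}.

Finally, drop the sum on the left of \eqref{avg} and use $\sqrt\rho\le\eps'+\rho/\eps'$ with $\eps'$ small. We get $\sum_n\omega_n\rho_n\ge\delta r_0$ for large $r_0$. By \eqref{U}, the indices with $|\sqrt n-r_0|>R$ contribute at most $\delta r_0/2$ if $R$ is large. This proves \eqref{Lo}. \fin

\section{Back to portfolios: dominance by cash and one fund}\label{sec:suff}

The next result completes the proof of Theorem \ref{th:main}.

\begin{Proposition}\label{prop:suff}
If $(H_a)$ holds, then Theorem \ref{th:main}(iii) holds with the same $a$.
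\end{Proposition}

\pf Take $g$ and $\rho$ from Lemma \ref{lem:tame}, and keep the notation \eqref{blr}. Let $X\in\Xc(1)$ and $\zeta=\inf\{s:X_s\ge b\}$, so that $\Q(\zeta<\infty)\le1/b$. We first show that, for large $b$ and uniformly in $X$,
\begin{equation}\label{goal}
\P(\zeta\le\tau,\ M_\tau<b)\ \le\ Kb^{-p}g(r).
\end{equation}

\emph{A Gaussian estimate.} Let $\phi_s$ be the density of $\log M_s$ under $\P^a$. It is normal with mean $a^2s/2$ and variance $a^2s$. For $z\in\R$, put $r'=\sqrt{2(\ell+z)^+}/a$. Then $\phi_s(\ell+z)\le s^{-1/2}e^{-(\sqrt s-r')^2/8}$ and $|r'-r|\le2|z|/r$. So, for every $N>0$,
\begin{equation}\label{gauss}
\phi_s(\ell+z)\ \le\ K_N\,s^{-1/2}\exp\big(-N|\sqrt s-r|+2N|z|/r\big).
\end{equation}
Let $(\tilde\rho_n)_{n\ge1}$ be any sequence with $\tilde\rho_n\ge1$ that satisfies \eqref{U}, and now put $\varrho_n=\tilde\rho_n\,g(\sqrt n)/g(r)$. For $r\ge1$,
\[
|\log\varrho_n|\le K(r+|\sqrt n-r|),\qquad\Theta_a(\varrho_n)\le\Theta_a(\tilde\rho_n)\,e^{K(1+|\sqrt n-r|)}.
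\]
Moreover, \eqref{U} gives $\sum_{n\ge1}\Theta_a(\tilde\rho_n)\,n^{-1/2}e^{-|\sqrt n-r|}\le K$. Choose $N$ large in \eqref{gauss}, and then $r$ large. For $z\ge0$ we obtain
\begin{equation}\label{sum}
\sum_{n\ge1}\Theta_a(\varrho_n)\sup_{\substack{n\le s<n+1\\ |u|\le2a|\log\varrho_n|}}\phi_s(\ell+u+z)\ \le\ Ke^{Kz/r}.
\end{equation}

\emph{Proof of \eqref{goal} for $a>1$.} Since $g$ is tame and $\lambda>0$,
\[
e^{\lambda n}\,\P(\tau\ge n-1)=\sum_{j\ge-1}e^{-\lambda j}w_{n+j}\le g(\sqrt n)\,\tilde\rho_n,
\]
where $\tilde\rho_n=1+K\sum_{j\ge-1}e^{-\lambda j/2}\rho_{n+j}$. By \eqref{U}, the sum of $\rho^a_{n+j}$ over $|\sqrt n-r|\le1$ is at most $K(1+r+\sqrt{|j|})$. So $\tilde\rho$ satisfies \eqref{U}, by Jensen's inequality. With $y=b^{1/a}g(r)$,
\begin{align*}
\P(\zeta\le\tau)\ &\le\ \sum_{n\ge1}\P(\tau\ge n-1)\,\EQ[L_n;\,n-1\le\zeta<n]\\
&\le\ \frac yb+\sum_{n\ge1}\EQ\big(g(r)\varrho_nM_n^{1/a}-y\big)^+.
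\end{align*}
The first term equals $b^{-p}g(r)$. The $n$-th term of the sum is at most
\[
g(r)\varrho_n\E^a\big[M_n^{-p};M_n>b\varrho_n^{-a}\big]=b^{-p}g(r)\,\varrho_n^a\int_0^\infty e^{-pz}\phi_n(\ell-a\log\varrho_n+z)\,dz.
\]
Now \eqref{sum} gives \eqref{goal} for large $r$.

\emph{Proof of \eqref{goal} for $a=1$.} Here $M=L$, $\P^a=\P$ and $p=0$. The event $\{\tau<1\}$ contributes at most $\P(\zeta<1)\le Kb^{-1/2}=o(g(r))$, by the Cauchy--Schwarz inequality. Take $\tilde\rho_n=1+\rho_n$, so that $\mu_n\le g(r)\varrho_n$. For $s\in[n,n+1)$, $n\ge1$, we use
\[
\one_{\{\zeta\le s,\,L_s<b\}}\ \le\ \one_{\{b\varrho_n^{-2}\le L_s<b\}}+\varrho_n^{-1}(b/L_s)^{1/2}\one_{\{\zeta\le s\}}.
\]
Take expectations and integrate with respect to $\mu$. Since $\varrho\log^+\varrho\le\Theta_1(\varrho)$, the first term contributes at most $Kg(r)$, by \eqref{sum}. The process $e^{s/8}L_s^{-1/2}$ is a $\P$-martingale, so the second term contributes at most
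\[
g(r)\sum_{n\ge1}\E\big[(b/L_\zeta)^{1/2}e^{-(n-\zeta)/8};\,\zeta<n+1\big]\ \le\ Kg(r)\,\E[b/L_\zeta;\,\zeta<\infty]^{1/2}.
\]
The last expectation is $b\,\Q(\zeta<\infty)\le1$. This proves \eqref{goal}.

\emph{Extra capital covers the error.} By \eqref{dens}, the density of $\log M_\tau$ under $\P$ at $\ell$ is $e^{-p\ell}\int e^{\lambda s}\phi_s(\ell)\,\mu(ds)$. For large $r$ we have $\phi_s(\ell)\ge\delta/r$ when $|\sqrt s-r|\le R+1$. By \eqref{Lo}, the density is then at least $\delta b^{-p}g(r)$. Hence, for each $D>0$ and all sufficiently large $b$,
\[
\P(e^{-D}b\le M_\tau<b)\ \ge\ \delta D\,b^{-p}g(r),
\]
with $\delta$ independent of $D$. Fix $D$ so that this exceeds the bound in \eqref{goal}. There is then $b_0$ such that $\P(\zeta\le\tau)\le\P(e^DM_\tau\ge b)$ for all $b\ge b_0$ and all $X\in\Xc(1)$. The claim follows with $K=b_0\vee e^D$. \fin

\section{The exponential horizon}\label{sec:exp}

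Let $\mu$ be exponential with rate $\lambda$. Take $a$ and $c$ as in Theorem \ref{th:exp}, and put $m=(a-1)/(a+1)$.

\subsection{Explicit formulas}

The number $\log c$ is the mean over $[1,a]$ of $1+\log s-(\log\Gamma)'(s+1)$. This function increases from $\gamma$ to $1$ on $[1,\infty)$, because $(\log\Gamma)''(s+1)=\sum_{j\ge1}(s+j)^{-2}<1/s$. So $c$ increases with $a$ from $e^\gamma$ to $e$. As $c=2$ at $a=2$ and $\Gamma\le1$ on $[1,2]$,
\begin{equation}\label{ac}
a\le c\le2\qquad\text{for }1<a\le2.
\end{equation}

For $-1/a<z<p$, a direct computation gives $\E M_\tau^z=p\,[(p-z)(1+az)]^{-1}$. Thus $\log M_\tau$ has a two-sided exponential law:
\begin{equation}\label{law}
\P(M_\tau>x)=\frac{x^{-p}}a\quad(x\ge1),\qquad\P(M_\tau\le x)=p\,x^{1/a}\quad(0\le x\le1).
\end{equation}
It follows that
\begin{equation}\label{fund}
\E[cM_\tau\wedge\beta]=\begin{cases}\beta-m\beta(\beta/c)^{1/a},&0\le\beta\le c,\\ c^p\beta^{1/a}-cm,&\beta\ge c.\end{cases}
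\end{equation}

Dufresne's identity \cite{Duf} states that, for a Brownian motion $B$ and $a>0$, the integral $\int_0^\infty e^{B_s-as/2}ds$ has the law of $2/Z$, where $Z$ has density $u^{a-1}e^{-u}/\Gamma(a)$. Hence $Z=(a-1)/A$ has this density under $\Q$. Let $\Phi$ be its distribution function and $\psi=\Phi'/\Phi$. If $\Phi(u)=1/b$, then \eqref{vb} and an integration by parts give
\begin{equation}\label{vexp}
v(b)=1+\psi(u),\qquad b-v(b)=(b-1)\,\EQ\Big[\frac{a-1}Z\,\Big|\,Z\ge u\Big].
\end{equation}

\begin{Lemma}\label{lem:v}
We have $v(b)\le c^pb^{1/a}-m$ for $b>1$, and $v(b)-c^pb^{1/a}\to-m$ as $b\to\infty$.
\end{Lemma}

\pf Let $H(u)=\Phi(u)^{1/a}(1+m+\psi(u))=b^{-1/a}(v(b)+m)$. Then $H(0^+)=a\,\Gamma(a+1)^{-1/a}=c^p$. We have $\psi'=\psi\,((a-1)/u-1-\psi)$ and $u\psi(u)=a-\EQ[Z\mid Z<u]$. Therefore
\[
H'(u)\ =\ p\,\Phi(u)^{1/a}\psi(u)\Big(\frac{\EQ[Z\mid Z<u]}u-\frac a{a+1}\Big).
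\]
The density proportional to $s^{a-1}$ on $(0,u)$ has mean $au/(a+1)$, and the factor $e^{-s}$ lowers this mean. So $H'\le0$, which gives the inequality. Also $H'(u)=O(u)$ and $b^{1/a}=O(1/u)$ as $u\to0$, which gives the limit. \fin

\subsection{Proof of Theorem \ref{th:exp}}

\emph{Upper bound for all $a$.} We use Lemma \ref{lem:cap}(1). For $b\le c$ we have $(c+cM_\tau)\wedge b=b\ge v(b)$. For $b>c$, by \eqref{law} and Lemma \ref{lem:v},
\[
\E[(c+cM_\tau)\wedge b]\ \ge\ c+\int_c^b\P(cM_\tau>x)\,dx\ =\ c^pb^{1/a}\ \ge\ v(b).
\]

\emph{Lower bound and uniqueness.} Let $X\in\Xc(C)$ be preference-free. The cap $b=1$ gives $X_\tau\ge1$, so $X\ge1$ by continuity. Thus $Y=X-1\in\Xc(C-1)$. By Lemma \ref{lem:v},
\[
\E[Y_\tau\wedge\beta]\ \ge\ v(1+\beta)-1\ \sim\ c^p\beta^{1-p}\qquad\text{as }\beta\to\infty.
\]
For $0<z<1$ we have $x^z=z(1-z)\int_0^\infty(x\wedge\beta)\beta^{z-2}d\beta$. Hence
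\[
\liminf_{z\uparrow p}\ (p-z)\,\E Y_\tau^z\ \ge\ p(1-p)\,c^p.
\]
On the other hand, for $t\ge0$ and $0<z<p$, \eqref{hol} gives
\[
\E Y_\tau^z\ \le\ (C-1)^ze^{\lambda t}+e^{-\lambda t}\,\E[Y_t^z]\,\frac{p(1-z)}{p-z}.
\]
Multiply by $p-z$ and let $z\uparrow p$. By \eqref{dens} and H\"older's inequality,
\[
c^p\ \le\ e^{-\lambda t}\,\E Y_t^p\ =\ \EQ[Y_t^pM_t^{1-p}]\ \le\ (C-1)^p.
\]
So $C\ge1+c$. If $C=1+c$, then equality holds in the last step for every $t$, and $Y=cM$.

\emph{Attainment for $a\le2$.} It remains to prove that
\begin{equation}\label{need}
v(1+\beta)\ \le\ 1+\E[cM_\tau\wedge\beta],\qquad\beta>0.
\end{equation}
For $\beta\ge c$, Lemma \ref{lem:v} and concavity give $v(1+\beta)\le c^p\beta^{1/a}+1/a-m$. By \eqref{fund}, this implies \eqref{need} if $(c-1)m\le p$. That holds because $c\le2$ and $m\le p$.

For $\beta<c$, let $b=1+\beta$ and $\Phi(u)=1/b$. The variable $Z$ has mean and variance $a$, and $\Q(Z\ge u)=\beta/(1+\beta)$. Apply the Cauchy--Schwarz inequality to the covariance of $Z$ and $\one_{\{Z\ge u\}}$, and use \eqref{ac}:
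\[
\EQ[Z\mid Z\ge u]\ \le\ a+\sqrt{a/\beta}\ \le\ (a+1)(c/\beta)^{1/2}\ \le\ (a+1)(c/\beta)^{1/a}.
\]
By \eqref{vexp} and Jensen's inequality, $b-v(b)\ge m\beta(\beta/c)^{1/a}$. In view of \eqref{fund}, this is \eqref{need}. \fin

\begin{Remark}\label{rem:seven}
By Lemma \ref{lem:v} and \eqref{fund}, inequality \eqref{need} fails for large $\beta$ when $(c-1)m>1$. This is the case for $a\ge7$, since then $c\ge7\cdot720^{-1/6}>7/3$ and $m\ge3/4$.
\end{Remark}

\section{Applications}\label{sec:app}

\subsection{Lifetime distributions}

If $C^*<\infty$, then \eqref{U}--\eqref{Lo} show that
\[
\log\P(\tau>s)\ =\ -\lambda s+O(\sqrt s)\qquad\text{for some }\lambda\ge0.
\]
In particular, $C^*=\infty$ for every bounded horizon. This tail condition is not sufficient. Since $\Theta_a$ is superlinear, \eqref{U}--\eqref{Lo} also require a positive proportion of the $\mu_n$ in each distant window to be nonzero. So $C^*=\infty$ when the possible dates have spacings tending to infinity, whatever their probabilities. A geometric law on equally spaced dates does satisfy the criterion.

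For the usual densities the criterion takes a simpler form.

\begin{Proposition}\label{prop:dens}
Suppose that, on some half-line $[s_0,\infty)$, $\mu$ has a positive $C^1$ density $f$ which is log-concave or log-convex. Then $C^*<\infty$ if and only if, for some $\lambda\ge0$,
\[
-f'(s)/f(s)\ =\ \lambda+O(s^{-1/2})\qquad\text{as }s\to\infty.
\]
\end{Proposition}

\pf Put $\chi(s)=\lambda s+\log f(s)$. For large $n$, $w_n$ is comparable to $\int_n^{n+1}e^{\chi}$. If $\chi'(s)=O(s^{-1/2})$, then $g(r)=e^{\chi(r^2\vee s_0)}$ is tame, and $\rho_n$ eventually lies between two positive constants. So $(H_a)$ holds.

Conversely, assume \eqref{U}--\eqref{Lo}. As $\chi'$ is monotone, $\chi$ is eventually monotone. Thus $e^{\chi(r^2)}$ lies between the means of $e^\chi$ over a window to the left of $r^2$ and a window to its right. We take the windows of \eqref{Lo} centred at $r\pm(R+1)$, where both means are comparable to $g(r)$. Since $g$ is tame, $\chi(s\pm\sqrt s)-\chi(s)=O(1)$. The derivative $\chi'(s)$ lies between the two corresponding difference quotients, so it is $O(s^{-1/2})$. \fin

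When the Sharpe ratio is constant, the time change is linear and Proposition \ref{prop:dens} applies directly in calendar time. It gives the following list.

\begin{center}
\begin{tabular}{ll}
\hline
Law of the horizon & $C^*$\\
\hline
Gamma, lognormal, Pareto & finite\\
Weibull with shape in $(0,1/2]\cup\{1\}$ & finite\\
Weibull with shape in $(1/2,1)\cup(1,\infty)$ & infinite\\
Gompertz, half-normal & infinite\\
\hline
\end{tabular}
\end{center}

The threshold $e^{-\sqrt s}$ is known in another setting, the tail of a process sampled at an independent heavy-tailed time \cite{AKS}. There too it comes from Gaussian fluctuations of size $\sqrt s$.

\subsection{Linear bounds for the value function}

If $\mu$ has a density $f$, then $V_U$ is the initial value of the infinite horizon problem of \cite[Sec.~6.1]{FGG}, without consumption and with current utility $f(t)U(x)$. Its HJB equation is fully nonlinear. In contrast,
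\[
\bar V_U(x)\ :=\ \E\,U\big(x(1+M_\tau)/2\big)
\]
is an explicit Gaussian integral, and it is linear in $U$. Under $(H_a)$, Theorem \ref{th:main} gives a constant $K$ such that
\[
\bar V_U(x)\ \le\ V_U(x)\ \le\ \bar V_U(Kx)\qquad\text{for all }U\in\Uc,\ x>0.
\]
For exponential $\mu$ one can take $K=2e$, whatever the rate. In that case \eqref{law} also gives an exact test for finiteness: $V_U(x)<\infty$ if and only if $\int_1^\infty U(z)z^{-1-p}dz<\infty$, where $p=2\lambda/(1+2\lambda)$.

\end{document}
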